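# Bayesian Networks with Hidden Variables: Structural Entropy Gives the Exact Order of the Worst-Case Sample Complexity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Gelly and Teytaud proposed to measure a Bayesian network by its number of parameters $R$ together with the entropy $H$ of their allocation among the nodes. We determine, up to absolute constants, what this entropy costs when the law of a binary network is estimated in total variation from $n$ examples. Without hidden nodes, the minimax error has order $\min(1,\sqrt{R/n})$ for every structure. With hidden nodes, it has order at most $\sqrt{R(1+H)/n}$. Our main result is that the second bound is attained. Every fully observed structure can be given hidden nodes, changing $R$ and $R(1+H)$ by at most constant factors, so that the error has order $\min(1,\sqrt{R(1+H)/n})$ for all $n$. If $H\ge 2\ln\chi$, where $\chi$ is the chromatic number of the graph, hidden roots suffice, with at most three per observed node. In particular, networks with $a$ nodes (hidden ones included) and in-degree $\Delta$ need $\Theta(2^\Delta a\ln a/\epsilon^2)$ examples in the worst case, even on a known graph, for $\Delta\ge3$, $a\ge4\Delta$ and all $\epsilon$ below an absolute constant. The lower bound uses spin glasses tuned close to their critical point.

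**RÉSUMÉ.** Nous étudions l'estimation en variation totale d'un réseau bayésien binaire à $R$ paramètres et d'entropie structurelle $H$. Sans variable cachée, le nombre d'exemples nécessaire est d'ordre $R/\epsilon^2$. Avec des variables cachées, il est d'ordre $R(1+H)/\epsilon^2$ dans le pire cas, pour tout $\epsilon$ inférieur à une constante absolue.

**KEYWORDS:** Bayesian networks, hidden variables, structural entropy, minimax lower bounds.

**MOTS-CLÉS :** réseaux bayésiens, variables cachées, entropie structurelle, bornes minimax.

## 1. Introduction

The usual scores for Bayesian networks charge a structure according to its number of parameters. (Gelly and Teytaud, 2006) argued that this count is incomplete. Let $r(k)$ be the size of the table of node $k$, and set

$$R=\sum_k r(k),\qquad H=\sum_k\frac{r(k)}{R}\ln\frac{R}{r(k)} .$$

They bounded the logarithm of the $L^1$ covering number by $R\ln(1+1/\epsilon)+RH$, and reported experiments in which the generalization gap grows with $H$. Two questions remain.

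First, is the term $RH$ a real statistical cost? A covering number gives an upper bound on the number of examples, and this bound can be loose. The question matters most for sparse networks, where $H$ is about $\ln R$.

Second, what do hidden variables change? Their bound is the same whether or not some nodes are hidden, and they expected that hiding nodes would allow a better one.

The two questions have a common answer. The entropy costs nothing when all nodes are observed, and the full term $RH$ is necessary in the worst case once hidden nodes are allowed. This holds for every allocation of the parameters and at every accuracy below an absolute constant, including fixed accuracy.

Section 2 describes the results and section 3 discusses earlier work. Section 4 fixes the setting. Section 5 proves the upper and lower bounds, and section 6 draws consequences.

## 2. Overview of results

Write $\Gamma=R(1+H)$. All variables are binary, the loss is the total variation distance, and $\epsilon$ is smaller than an absolute constant.

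Theorem 4 shows that $O(\Gamma/\epsilon^2)$ examples suffice for any structure, whichever nodes are hidden. There is no factor $\ln(1/\epsilon)$ and no positivity assumption. The theorem also covers misspecified structures and the choice between structures.

Theorem 8 is the main result. It starts from an arbitrary fully observed structure.

– The structure itself has sample complexity of order $R/\epsilon^2$.

– Adding hidden roots, at most three per observed node, raises this to order at least $R(1+(H-\ln\chi)_+)/\epsilon^2$. Here $\chi$ is the chromatic number of the undirected graph.

– Allowing the hidden nodes to have parents removes the term $\ln\chi$, and gives order $\Gamma/\epsilon^2$.

These additions change $R$ and $\Gamma$ by constant factors only. The simplest example starts from the empty graph on $a$ nodes. It gives a two-layer network, with hidden roots and $a$ observed leaves of in-degree at most three, which needs order $a\ln a/\epsilon^2$ examples.

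A large covering number does not imply such a bound, since laws that are far apart are easy to distinguish. What is needed is, roughly, a family of $e^{c\Gamma}$ laws at mutual distance $\epsilon$ which all lie within Kullback–Leibler divergence $O(\epsilon^2)$ of a single law. The law must therefore react to polynomially small changes of the parameters, while one example reveals almost nothing. We obtain both properties from a phase transition.

## 3. Bayesian network learning

### 3.1. *Bounds on the number of examples*

(Friedman and Yakhini, 1996) and (Dasgupta, 1997) gave early sample complexity bounds; the second paper also treats hidden nodes. For fully observed networks of in-degree $\Delta$, (Canonne *et al.*, 2017) proved that $2^\Delta a/\epsilon^2$ is the worst-case order up to logarithmic factors.

(Brustle *et al.*, 2020) used nets of distributions to obtain upper bounds of order $2^\Delta a\ln(a/\epsilon)/\epsilon^2$, which allow latent variables. (Bhattacharyya *et al.*, 2025) extended this approach to networks with a bounded number of parameters. For probabilistic circuits, (Leland and Choi, 2026) prove a linear lower bound in the number of parameters. They match it in Hellinger distance for deterministic circuits, and have a superlinear upper bound otherwise.

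For a known structure, the published lower bounds that we know are at most linear in $R$. Singular learning theory does not suggest more: at a fixed law, the learning coefficient is at most $R/2$ (Watanabe, 2009). Our bound is compatible with this, because the difficult laws depend on $n$. Its closest analogue is the superlinear VC dimension of threshold networks (Maass, 1994), whose proof is unrelated.

### 3.2. *Tools taken from earlier work*

The upper bound combines known methods. We use the minimum distance estimate of (Yatracos, 1985), penalized in the spirit of (Biau and Devroye, 2005). (Devroye *et al.*, 2020) applied Yatracos's estimate to undirected graphical models. (Khavari and Rabusseau, 2021) applied Warren's theorem to tensor networks, and their argument gives $R\ln a$ where we need $\Gamma$. The refinement reflects the multihomogeneous Bézout count (Morgan and Sommese, 1987).

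The basic block of the lower bound is a bipartite censored block model (Abbe *et al.*, 2014). Its likelihood ratio is a spin glass partition function. The inverse square root divergence of the second moment at the critical point is classical (Aizenman *et al.*, 1987; El Alaoui *et al.*, 2020), and so is the use of restricted moments (see Banks *et al.*, 2016). Our contribution is to use this divergence to separate close parameter values, and to turn that separation into a lower bound for density estimation.

## 4. Problem definition and notations

### 4.1. *Notations*

A **structure** $bn$ has nodes $1,\dots,a$, parent sets $K_k\subseteq\{1,\dots,k-1\}$, and a specified set of observed nodes. Node $k$ carries a variable $A_k\in\{-1,1\}$. Its table contains the $r(k)=2^{|K_k|}$ conditional means of $A_k$, which are arbitrary numbers in $[-1,1]$. The quantities $R$, $H$ and

$$\Gamma(bn)=R(1+H)=\sum_k r(k)\ln\frac{eR}{r(k)}$$

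count all nodes, hidden or observed. A **level** is a set of pairwise non-adjacent nodes.

Let $\mathcal M(bn)$ be the set of laws of the observed variables. The minimax error is

$$\mathcal E_n(bn)=\inf_{\hat P}\ \sup_{P\in\mathcal M(bn)}E\,\mathrm{TV}(\hat P,P),\qquad \mathrm{TV}(P,Q)=\tfrac12\|P-Q\|_1 .$$

The infimum is over all estimators based on $n$ i.i.d. examples. They may be randomized and need not take values in $\mathcal M(bn)$. The **sample complexity** is the least $n$ with $\mathcal E_n\le\epsilon$. We write $\varphi_n(x)=\min(1,\sqrt{x/n})$.

Total variation is the metric of the covering numbers in (Gelly and Teytaud, 2006), and it controls the expectations of all bounded functions. Their fitting criterion is the $L^2$ distance. For that loss the empirical law $P_n$ satisfies $E\|P_n-P\|_2^2\le1/n$ on every structure, so no analogue of our lower bound can hold.

An **extension** of a fully observed structure is obtained by adding hidden nodes, and arcs incident to them, without creating a cycle.

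The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We put $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$.

### 4.2. *Preliminary lemma and classical results*

**Lemma 1:** *Let $bn^+$ be an extension of $bn$. Suppose that its nodes form at most three groups, and that each group maps injectively to the nodes of $bn$, with no table more than $8$ times as large as the table of its image. Then*

$$R(bn)\le R(bn^+)\le24R(bn),\qquad \Gamma(bn)\le\Gamma(bn^+)\le51\,\Gamma(bn).$$

**Proof:** As a function of the nonnegative vector $r$, $\Gamma$ is continuous and has partial derivatives $\ln(eR/r(k))>0$. So $R$ and $\Gamma$ are nondecreasing in each coordinate. On the vector made of three copies of $8r$, they take the values $24R$ and $24R(1+H+\ln3)$. ∎

Besides standard inequalities, we use two results.

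**Warren's theorem** (Warren, 1968, theorem 2). Consider $m\ge\nu$ real polynomials of degree at most $\Lambda$ in $\nu$ variables. The complement of their zero sets has at most

$$2(2\Lambda)^\nu\sum_{k\le\nu}2^k\binom mk\ \le\ 2\,(4e\Lambda m/\nu)^\nu$$

connected components.

**The VC inequality** (Devroye and Lugosi, 2001, chapters 2–4). If a class of sets has VC dimension at most $V$, with $V\ge1$, then with probability at least $1-\delta$ all its members $Y$ satisfy

$$|P_n(Y)-P(Y)|\le C\sqrt{(V+\ln(1/\delta))/n}.$$

## 5. Learning theory results

### 5.1. *Upper bound based on the VC dimension*

**Lemma 2:** *Give $\nu$ real variables integer weights $\omega_1,\dots,\omega_\nu\in[1,\Lambda]$. Let $p_1,\dots,p_m$ be polynomials of weighted degree at most $\Lambda$. As $x$ ranges over $[-1,1]^\nu$, the vector $(\mathbf 1_{p_l(x)>0})_{l\le m}$ takes at most*

$$2\left(\frac{4e\Lambda(m+2\nu)}{\nu}\right)^{\nu}\prod_i\omega_i^{-1}$$

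*values.*

**Lemma 3:** *Let $bn,bn'$ have the same observed variables. The sets $\{v:Q(v)>Q'(v)\}$, for $Q\in\mathcal M(bn)$ and $Q'\in\mathcal M(bn')$, form a class of VC dimension at most $9(\Gamma(bn)+\Gamma(bn'))$.*

**Theorem 4:** *Let $bn_1,bn_2,\dots$ be finitely or countably many structures with the same observed variables. Let $\pi_i>0$ with $\sum_i\pi_i\le1$, let $\delta\in(0,1)$, and put*

$$\mathrm{pen}_i=C_0\sqrt{\frac{\Gamma(bn_i)+\ln(1/(\pi_i\delta))}{n}}$$

*for a sufficiently large absolute constant $C_0$. There is an estimator $\hat P\in\bigcup_i\mathcal M(bn_i)$ such that, for every law $P$, with probability at least $1-\delta$,*

$$\mathrm{TV}(\hat P,P)\le\inf_i\Big(3\inf_{Q\in\mathcal M(bn_i)}\mathrm{TV}(Q,P)+4\,\mathrm{pen}_i\Big)+\frac1n .$$

*Moreover, every structure satisfies $\mathcal E_n(bn)\le C\varphi_n(\Gamma(bn))$. If it has no hidden node, then $\mathcal E_n(bn)\le C\varphi_n(R)$.*

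**Proof of lemma 2:**

Choose one point $x$ for each value of the vector. For a small $\gamma>0$, at each chosen point every $p_l-\gamma$ is nonzero, and is positive exactly when $p_l$ is. By continuity, we can move the points into $(-1,1)^\nu$ without changing the signs of the $p_l-\gamma$.

Substitute $x_i=T_{\omega_i}(y_i)$, where $T_\omega$ is the Chebyshev polynomial of degree $\omega$. Consider the $m$ resulting polynomials $p_l-\gamma$ in $y$, together with the $2\nu$ polynomials $T_{\omega_i}(y_i)\pm1$. All have degree at most $\Lambda$.

The preimage of $(-1,1)$ under $T_\omega$ consists of $\omega$ disjoint open intervals. Each is mapped bijectively onto $(-1,1)$, and its endpoints are zeros of $T_\omega^2-1$. Hence each chosen point has $\prod_i\omega_i$ preimages, in distinct components of the complement of the zero sets. Preimages of different chosen points also lie in different components. Warren's theorem concludes. ∎

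**Proof of lemma 3:**

Use primes for the quantities attached to $bn'$. Give weight $r(k)R'$ to the entries of table $k$ of $bn$, and weight $r'(k)R$ to those of table $k$ of $bn'$.

The number $Q(v)$ is a sum of products having one affine factor from each table. So $Q(v)-Q'(v)$ has weighted degree at most $\Lambda=RR'$ in $\nu=R+R'$ variables. The product of the weights is $\Lambda^\nu e^{-RH-R'H'}$.

If $m=u\nu$ points are shattered, lemma 2 gives

$$u\ln2\le\frac{\ln2}{\nu}+\ln(4e(u+2))+\frac{RH+R'H'}{\nu}.$$

Since $\nu\ge2$ and $\ln(4e(u+2))\le u/4+3.3$, we get $m\le9\nu+3(RH+R'H')$. ∎

**Proof of theorem 4:**

Apply lemma 3 and the VC inequality to each pair $(i,j)$, with risk $\pi_i\pi_j\delta$. With probability at least $1-\delta$, all sets $Y=\{Q>Q'\}$ with $Q\in\mathcal M(bn_i)$ and $Q'\in\mathcal M(bn_j)$ satisfy

$$|P_n(Y)-P(Y)|\le\mathrm{pen}_i+\mathrm{pen}_j .$$

For $Q\in\mathcal M(bn_i)$, define the score

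$$T(i,Q)=\mathrm{pen}_i+\sup_{j,\ Q'\in\mathcal M(bn_j)}\Big(|(Q-P_n)(\{Q>Q'\})|-\mathrm{pen}_j\Big).$$

Let $(\hat\imath,\hat P)$ minimize it within $1/n$. Fix $Q\in\mathcal M(bn_j)$ and put $z=\mathrm{TV}(Q,P)$. On the above event, $T(j,Q)\le z+2\,\mathrm{pen}_j$. With $Y=\{\hat P>Q\}$,

$$\begin{aligned}\mathrm{TV}(\hat P,Q)&\le|(\hat P-P_n)(Y)|+|(P_n-P)(Y)|+z\\&\le\big(T(\hat\imath,\hat P)-\mathrm{pen}_{\hat\imath}+\mathrm{pen}_j\big)+(\mathrm{pen}_{\hat\imath}+\mathrm{pen}_j)+z\\&\le2z+4\,\mathrm{pen}_j+1/n .\end{aligned}$$

The triangle inequality gives the first claim. For a single structure, the penalties cancel in $T$, so the estimator does not depend on $\delta$. Integrating the tail bound gives the second claim.

Without hidden nodes, use only strictly positive laws, which are dense in $\mathcal M(bn)$. Then $\ln Q-\ln Q'$ lies in the span of the $2R$ indicators of the events $\{v_{K_k}=u,\ v_k=\pm1\}$. The VC dimension is therefore at most $2R$, and the same argument applies. ∎

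### 5.2. *Lower bound based on critical blocks*

#### 5.2.1. *One block*

Let $q$ be a large integer, and put

$$d=q^5,\qquad N=d^5,\qquad\beta=1-\frac1d,\qquad \mathcal X_q=\Big\{\sqrt{1+(2i-q-1)/q^2}\ :\ 1\le i\le q\Big\}.$$

The mean of $x^2$ over $\mathcal X_q$ is $1$. For $x,x'\in\mathcal X_q$, we have $|xx'-1|\le1/q$. Writing $x-x'=(x^2-x'^2)/(x+x')$ also gives

$$\frac1{2q^4}\le(x-x')^2\le\frac2{q^2}\qquad\text{when }x\ne x'. \tag{1}$$

Fix a matrix $x\in\mathcal X_q^{N\times N}$. Draw hidden uniform signs $\sigma_1,\dots,\sigma_N,\tau_1,\dots,\tau_N$. Given these, draw independent observed signs $v_{ij}$ with means $\sqrt{\beta/N}\,x_{ij}\sigma_i\tau_j$. The density of $v$ with respect to the uniform law is

$$L_x(v)=E_{\sigma,\tau}\prod_{i,j}\Big(1+\sqrt{\beta/N}\,x_{ij}\sigma_i\tau_jv_{ij}\Big).$$

From now on $E_v$ is the expectation over **uniform** $v$, so that $E_vL_x=1$.

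Let $B_x$ be the matrix with entries $(x_{ij}^2-1)/N$. We call $x$ **regular** if $\|B_x\|\le1/(8d)$. For independent uniform $x$ and $v$, put $s_q^2=E(L_x(v)-1)^2$.

**Lemma 5:** *There is an absolute constant $c_1\in(0,1]$ such that, for all large $q$:*

*(i) $s_q\ge1$;*

*(ii) if $x,x'$ are regular and differ in more than $N^2/20$ entries, then $E_v(L_x-L_{x'})^2\ge c_1s_q^2$.*

*Moreover,*

*(iii) for independent uniform $x$ and $v$, both $\Pr(x\text{ is not regular})$ and $E(L_x(v)-d^6)_+^2$ tend to $0$ as $q\to\infty$.*

Part (ii) says that the block resolves $q$ values of each parameter, although these values differ by polynomially small amounts. Part (iii) says that polynomial values of the likelihood ratio carry almost all of its variance. This will allow us to pass from $L^2$ to total variation.

#### 5.2.2. *Many blocks*

Fix an absolute constant $t\in(0,1/2)$ such that

$$100\sqrt t/c_1+2t\le1/20. \tag{2}$$

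Then fix $q_0\ge3$ such that, for $q\ge q_0$, parts (i) and (ii) of lemma 5 hold and both quantities in (iii) are at most $t^2$.

A **tiling** of a fully observed structure is a partition of its nodes into blocks $b$, each with an integer $q_b$. There are two kinds of blocks:

– a **simple** block is one node, and has $q_b=2$;

– a **critical** block has $q_b\ge q_0$, and is a level of $q_b^{50}$ nodes with the same in-degree. We require that at least $q_b^{60}$ blocks share this in-degree and this value of $q_b$.

The weights of a block and of the tiling are

$$W_b=\sum_{k\in b}r(k)\ln q_b,\qquad W=\sum_bW_b .$$

A tiling defines an extension. Label the nodes of each critical block by pairs $(i,j)$ with $1\le i,j\le N=q_b^{25}$. Add $2N+1$ hidden roots $\sigma_i,\tau_j,\eta$ for this block, and give node $(i,j)$ the new parents $\sigma_i,\tau_j,\eta$. At most $a$ nodes are added in all.

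**Proposition 6:** *The extension defined by a tiling of weight $W$ satisfies $\mathcal E_n\ge c\,\varphi_n(W)$ for all $n\ge1$.*

**Lemma 7:** *Let a fully observed structure have $a_j$ nodes of in-degree $j$. Suppose that, for each $j$, a set of at least $\lfloor a_j/2\rfloor$ of these nodes is a union of at most $\kappa$ levels, where $\kappa\ge1$. Then there is a tiling with*

$$W\ge cR\big(1+(H-\ln\kappa)_+\big).$$

**Theorem 8:** *Let $bn$ be any fully observed structure on $a$ nodes, with quantities $R,H,\Gamma$. Let $\chi$ be the chromatic number of its undirected graph.*

*(a) For all $n\ge1$, $\mathcal E_n(bn)\ge c\,\varphi_n(R)$.*

*(b) There is an extension $bn^\circ$ by at most $a$ hidden roots, with at most three hidden parents per node, such that for all $n\ge1$,*

$$\mathcal E_n(bn^\circ)\ge c\,\varphi_n\big(R(1+(H-\ln\chi)_+)\big).$$

*(c) There is an extension $bn^+$ such that for all $n\ge1$,*

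$$\mathcal E_n(bn^+)\ge c\,\varphi_n(\Gamma).$$

*Both extensions have between $R$ and $24R$ parameters, and their values of $\Gamma$ lie between $\Gamma$ and $51\Gamma$.*

#### 5.2.3. *Proofs*

**Proof of lemma 5:**

Let $\Pi=\mathbf 1\mathbf 1^{\top}/N$, so that $\|\Pi\|=\|\Pi\|_F=1$. For an $N\times N$ matrix $G$, put $M(G)=E_{\sigma,\tau}\exp(\sigma^\top G\tau)$.

*Step 1: comparison with Gaussian variables.* Let $\lambda_1\ge\lambda_2\ge\dots$ be the singular values of $G$, with $\lambda_1<1$. Let $g$ be a standard Gaussian vector. Using $\cosh y\le e^{y^2/2}$ twice,

$$M(G)\le E_\tau e^{|G\tau|^2/2}=E_{g,\tau}e^{g^\top G\tau}\le E_ge^{|G^\top g|^2/2}=\prod_i(1-\lambda_i^2)^{-1/2}.$$

We need two consequences. For $0<\gamma\le1$,

$$\|G-\beta\Pi\|_F\le\tfrac12\ \text{ and }\ \|G\|\le1-\gamma\quad\Longrightarrow\quad M(G)\le2\gamma^{-1/2}. \tag{3}$$

Indeed, $\Pi$ has rank one, so $\sum_{i\ge2}\lambda_i^2\le1/4$ by the Eckart–Young theorem. Thus $\prod_{i\ge2}(1-\lambda_i^2)\ge3/4$, while $1-\lambda_1^2\ge\gamma$. Next,

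$$\|G\|_F\le3\ \text{ and }\ \|G\|\le1-\tfrac1{2d}\quad\Longrightarrow\quad M(G)\le(2d)^5. \tag{4}$$

To see this, put $y_0=1-1/(2d)\ge0.9$. By convexity, $-\ln(1-y)\le(y/y_0)\ln(2d)$ on $[0,y_0]$. Apply this to each $\lambda_i^2$ and sum.

*Step 2: second moments.* Given $x,x'$, let $w$ have entries $w_{ij}=\beta x_{ij}x'_{ij}/N$. Then $\|w-\beta\Pi\|_F\le1/q$ and $\|w\|_F\le4/3$.

Write $L_xL_{x'}$ as an average over two independent hidden configurations, and integrate over $v$. The coordinatewise product of the two configurations is uniform, so

$$E_vL_xL_{x'}=E_{\sigma,\tau}\prod_{i,j}(1+w_{ij}\sigma_i\tau_j).$$

Since $e^{y-y^2}\le1+y\le e^y$ for $|y|\le1/2$,

$$e^{-2}M(w)\le E_vL_xL_{x'}\le M(w). \tag{5}$$

Suppose that $x=x'$ is regular. Then $w=\beta(\Pi+B_x)$ has norm at most $1-1/(2d)$, and (3) gives $M(w)\le3\sqrt d$.

For a lower bound, note that $M$ is convex and invariant under permutations of rows and of columns. Averaging over these permutations gives $M(w)\ge M(\beta'\Pi)$, where $\beta'=\mathbf 1^\top w\mathbf 1/N\in[1-2/d,1]$. Put $S=\sum_i\sigma_i$. The inequality $\ln\cosh y\ge y^2/2-y^4/12$ gives

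$$M(\beta'\Pi)=E\cosh(\beta'S/N)^N\ge E\exp\Big(\frac{\beta'^2S^2}{2N}-\frac{S^4}{12N^3}\Big).$$

When $|S|\le\sqrt{dN}=N^{3/5}$, the exponent is at least $S^2/(2N)-3$. In this range, Stirling's formula gives $\Pr(S=m)\ge cN^{-1/2}e^{-m^2/(2N)}$ for every $m$ with the parity of $N$. There are at least $\sqrt{dN}$ such $m$. Hence, for an absolute constant $c_2>0$,

$$c_2\sqrt d\le E_vL_x^2\le M(w)\le3\sqrt d\qquad(x\text{ regular}). \tag{6}$$

*Step 3: separation.* Let $x,x'$ be as in (ii). Define $D_{ij}=(x_{ij}-x'_{ij})^2/(2N)$ and $\rho=\sum_{i,j}D_{ij}/N$. Then

$$w=\beta\Big(\Pi-D+\frac{B_x+B_{x'}}2\Big).$$

By (1), we have $1/(80q^4)\le\rho\le1$ and $\|D\|_F^2\le\rho$. Therefore

$$\|\Pi-D\|^2\le\|\Pi-D\|_F^2=1-2\rho+\|D\|_F^2\le1-\rho .$$

It follows that $\|w\|\le\beta(1-\rho/2)+1/(8d)\le1-\rho/2$. By (3) and (5), $E_vL_xL_{x'}\le26q^2$. Since $\sqrt d=q^{5/2}$, (6) gives, for large $q$,

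$$E_v(L_x-L_{x'})^2\ge2c_2\sqrt d-52q^2\ge c_2\sqrt d. \tag{7}$$

*Step 4: irregular matrices.* For uniform $x$, the entries of $B_x$ are independent, centred and bounded by $1/N$. For unit vectors $y,z$, Hoeffding's inequality gives

$$\Pr\big(y^\top B_xz\ge1/(16d)\big)\le\exp\big(-N^2/(512d^2)\big).$$

The unit sphere has a $1/4$-net with at most $9^N$ points, and $\|B_x\|$ is at most twice the maximum of $y^\top B_xz$ over pairs in this net. Thus

$$\Pr(x\text{ is not regular})\le81^N\exp(-N^{8/5}/512).$$

We always have $L_x^2\le(1+\sqrt{2/N})^{2N^2}\le\exp(3N^{3/2})$. Consequently,

$$E\big[L_x^2\,\mathbf 1_{x\text{ not regular}}\big]\longrightarrow0. \tag{8}$$

Together with (6), this gives $1\le s_q^2\le3\sqrt d$ for large $q$. This proves (i). By (7), it also proves (ii), with $c_1=\min(1,c_2/3)$.

*Step 5: large values of the likelihood ratio.* Fix a regular $x$, and let $w=\beta(\Pi+B_x)$. Write $L_x^2$ as an average over two hidden configurations, and let $(\sigma,\tau)$ be their coordinatewise product. Define the event

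$$\mathcal N=\Big\{\Big|\sum_i\sigma_i\Big|\le\frac N{4d}\ \text{ and }\ \Big|\sum_j\tau_j\Big|\le\frac N{4d}\Big\}.$$

Split the average as $L_x^2=F_0+F_1$, where $F_0(v)\ge0$ is the contribution of $\mathcal N$ and $F_1(v)\ge0$ that of its complement.

By Hoeffding's inequality, $\Pr(\mathcal N^c)\le4e^{-d^3/32}$. Put $p=1+1/(4d)$. The matrix $pw$ satisfies the hypotheses of (4). So Hölder's inequality gives

$$E_vF_1\le E\big[\mathbf 1_{\mathcal N^c}e^{\sigma^\top w\tau}\big]\le\Pr(\mathcal N^c)^{1/(4d+1)}M(pw)^{1/p}\le4(2d)^5e^{-d^2/160}. \tag{9}$$

To bound $E_v[F_0L_x]$, introduce a third hidden configuration. Let $(\sigma',\tau')$ be its product with the first one; this pair is uniform and independent of $(\sigma,\tau)$. Integrating the three factors that contain $v_{ij}$ gives the nonnegative number

$$1+w_{ij}\big(\sigma_i\tau_j+\sigma'_i\tau'_j+\sigma_i\tau_j\sigma'_i\tau'_j\big).$$

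Using $1+y\le e^y$ and averaging over $(\sigma',\tau')$,

$$E_v[F_0L_x]\le E_{\sigma,\tau}\big[\mathbf 1_{\mathcal N}\,e^{\sigma^\top w\tau}M(\tilde w)\big],\qquad\tilde w=w+\mathrm{diag}(\sigma)\,w\,\mathrm{diag}(\tau).$$

On $\mathcal N$, the $N\times2$ matrices $[\mathbf 1\ \sigma]$ and $[\mathbf 1\ \tau]$ have squared norm at most $N(1+1/(4d))$. Also

$$\Pi+\mathrm{diag}(\sigma)\,\Pi\,\mathrm{diag}(\tau)=N^{-1}[\mathbf 1\ \sigma][\mathbf 1\ \tau]^\top .$$

Hence $\|\tilde w\|\le\beta(1+1/(4d)+2\|B_x\|)\le1-1/(2d)$, and $\|\tilde w\|_F\le3$. By (4) and (6), $E_v[F_0L_x]\le96\,d^{11/2}$. Finally,

$$E_v(L_x-d^6)_+^2\le E_v\big[L_x^2\mathbf 1_{L_x>d^6}\big]\le E_vF_1+d^{-6}E_v[F_0L_x].$$

By (9), this tends to $0$ uniformly over regular $x$. With step 4, this proves (iii). ∎

**Proof of proposition 6:**

Put

$$\alpha=\min\Big(t^2,\sqrt{W/(3n)}\Big),\qquad\alpha_b^2=\alpha^2W_b/W .$$

Throughout, $K_k$ denotes the parent set in the original structure, and $\mu$ is the uniform law on $\{-1,1\}^a$.

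*Step 1: a prior on the tables.* For every node $k$ and every configuration $u$ of $K_k$, draw independently an entry $\xi_k(u)$. It is uniform on $\{-1,1\}$ if $k$ is a simple block, and uniform on $\mathcal X_{q_b}$ if $k$ lies in a critical block $b$. The collection $\xi$ defines a law $P_\xi$ of the extension as follows.

– In a simple block $b=\{k\}$, the conditional mean of $A_k$ is $\alpha_b\xi_k(u)$.

– In a critical block $b$, the roots $\sigma_i,\tau_j$ are uniform. The root $\eta$ equals $1$ with probability $\alpha_b/s_{q_b}\le1$. The node $k$ labelled $(i,j)$ has conditional mean $\mathbf 1_{\eta=1}\sqrt{\beta/N}\,\xi_k(u)\sigma_i\tau_j$, with the values of $\beta$ and $N$ attached to $q_b$.

For $v\in\{-1,1\}^a$, let $x_b=(\xi_k(v_{K_k}))_{k\in b}$ be the entries used in block $b$. Define

$$Z_b=x_bv_b\quad\text{(simple block)},\qquad Z_b=\frac{L_{x_b}(v_b)-1}{s_{q_b}}\quad\text{(critical block)}.$$

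For fixed $v$, the sum over the hidden roots factorizes over the blocks. Hence

$$\ell(v):=\frac{P_\xi(v)}{\mu(v)}=\prod_b(1+\alpha_bZ_b).$$

We use three properties.

(P1) Let $v\sim\mu$ be independent of $\xi$. Given $v$, the used entries are independent and uniform. So the pairs $(x_b,v_b)$ are independent and uniform. In particular the $Z_b$ are independent, with mean $0$ and variance $1$.

(P2) Fix two collections $\xi,\xi'$, and use primes for quantities attached to $\xi'$. The functions $Z_b-Z'_b$ are pairwise orthogonal in $L^2(\mu)$. Indeed, expand the product in $L_{x_b}$ according to the last node of each term. This writes $Z_b-Z'_b$ as $\sum_{k\in b}v_kg_k(v_1,\dots,v_{k-1})$, and such terms are orthogonal for distinct $k$.

(P3) Since $b$ is a level, $x_b$ depends on $v$ only through coordinates outside $b$.

Put $U=\sum_b\alpha_bZ_b$. By (P1),

$$E\ell^2=\prod_b(1+\alpha_b^2)\le e^{\alpha^2},\qquad E(\ell-1-U)^2\le e^{\alpha^2}-1-\alpha^2\le\alpha^4. \tag{10}$$

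Let $\mathcal D$ be a sample of size $n$ from $P_\xi$. By Jensen's inequality, the mutual information satisfies

$$I(\xi;\mathcal D)\le n\,E\,\mathrm{KL}(P_\xi\|\mu)\le n\ln E\ell^2\le n\alpha^2\le W/3. \tag{11}$$

Suppose, for a contradiction, that an estimator satisfies

$$\Pr\big(\mathrm{TV}(\hat P,P_\xi)>t^2\alpha\big)\le t\qquad\text{for every }\xi. \tag{12}$$

Draw $\xi'$ from the posterior law of $\xi$ given $\mathcal D$, independently of $(\xi,\hat P)$ given $\mathcal D$. Then $(\xi',\hat P)$ has the same law as $(\xi,\hat P)$. Take $v\sim\mu$ independent of all these variables.

*Step 2: $U$ and $U'$ are close in probability.* By (12), with probability at least $1-2t$ we have $E_v|\ell-\ell'|\le4t^2\alpha$. Let $\Omega=\{|U-U'|>t\alpha\}$. On $\Omega$, one of $|\ell-\ell'|$, $|\ell-1-U|$ and $|\ell'-1-U'|$ exceeds $t\alpha/3$. Markov's inequality and (10) give

$$\Pr(\Omega)\le2t+12t+18\alpha^2/t^2\le32t. \tag{13}$$

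*Step 3: they are close in mean square.* In a critical block, write $L_{x_b}=\min(L_{x_b},d^6)+(L_{x_b}-d^6)_+$. Centre both terms and divide them by $s_{q_b}$. This gives $Z_b=Z_b^{(1)}+Z_b^{(2)}$. For a simple block, take $Z_b^{(1)}=Z_b$ and $Z_b^{(2)}=0$. Split $U=U^{(1)}+U^{(2)}$ accordingly.

By the choice of $q_0$, $E(Z_b^{(2)})^2\le t^2$. So $\|U^{(2)}\|_2\le t\alpha$ by (P1).

Truncation does not increase the variance, so $E(Z_b^{(1)})^2\le1$. In a critical block, $|Z_b^{(1)}|\le d^6=q_b^{30}$. Also $\alpha_b\le\alpha q_b^{-30}$, because at least $q_b^{60}$ blocks have weight $W_b$. Thus $|\alpha_bZ_b^{(1)}|\le\alpha$ in every block. By independence,

$$E(U^{(1)})^4\le3\Big(\sum_b\alpha_b^2\Big)^2+\alpha^2\sum_b\alpha_b^2=4\alpha^4 .$$

The same bounds hold for $U'$. Treating $\Omega$ and its complement separately, Hölder's inequality and (13) give

$$\|U-U'\|_2\le t\alpha+2\|U^{(2)}\|_2+2\|U^{(1)}\|_4\Pr(\Omega)^{1/4}\le10\,t^{1/4}\alpha. \tag{14}$$

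*Step 4: most entries agree.* Let $\Omega_b$ be the event that $x_b$ and $x'_b$ differ in more than one twentieth of their coordinates.

For a critical block, condition on $\xi,\xi'$ and on the coordinates of $v$ outside $b$. By (P3), this fixes $x_b$ and $x'_b$ and leaves $v_b$ uniform. Each of the two matrices is irregular with probability at most $t$. Lemma 5(ii) therefore gives

$$E(Z_b-Z'_b)^2\ge c_1\big(\Pr(\Omega_b)-2t\big).$$

This also holds for a simple block, where $(Z_b-Z'_b)^2=4$ on $\Omega_b$. By (P2), (14) and (2),

$$\sum_b\frac{W_b}W\Pr(\Omega_b)\le\frac{100\sqrt t}{c_1}+2t\le\frac1{20}. \tag{15}$$

Put $p_{k,u}=\Pr(\xi_k(u)\ne\xi'_k(u))$, and write $q_k=q_b$ for $k\in b$. Under $\mu$, each parent configuration is uniform. Within a block, all tables have the same size. Hence

$$\bar p:=\frac1W\sum_{k,u}p_{k,u}\ln q_k$$

is the average, with weights $W_b/W$, of the expected fraction of coordinates in which $x_b$ and $x'_b$ differ. By (15), $\bar p\le1/10$.

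*Step 5: this requires too much information.* Let $h_2$ be the binary entropy in bits. The entries of $\xi$ are independent and uniform. Fano's inequality, the bound $q_k\ge2$ and the concavity of $h_2$ give

$$\begin{aligned}I(\xi;\xi')&\ge\sum_{k,u}I\big(\xi_k(u);\xi'_k(u)\big)\ge\sum_{k,u}\big(1-p_{k,u}-h_2(p_{k,u})\big)\ln q_k\\&\ge W\big(1-\bar p-h_2(\bar p)\big)>W/3 .\end{aligned}$$

But $I(\xi;\xi')\le I(\xi;\mathcal D)$ by data processing, which contradicts (11).

So (12) fails for every estimator. It follows that $\mathcal E_n\ge t^3\alpha\ge t^5\varphi_n(W)$. ∎

**Proof of lemma 7:**

Let $m_j$ be the size of the given set of nodes of in-degree $j$, and put $q_j=\lfloor(m_j/(2\kappa))^{1/110}\rfloor$. We may take its levels to be disjoint.

If $q_j\ge q_0$, cut each level into critical blocks of size $q_j^{50}$. At most $\kappa q_j^{50}\le m_j/2$ nodes are left over, so there are at least $q_j^{60}$ blocks. Make all remaining nodes simple blocks. This defines a tiling.

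The nodes of in-degree $j$ always contribute at least $2^ja_j\ln2$ to $W$. If $q_j\ge q_0$, they contribute at least $2^j(a_j/6)\ln q_j$, since $m_j\ge a_j/3$ when $a_j\ge2$. For $a_j\ge2$ we also have $a_j/\kappa\le6(q_j+1)^{110}$. As $q_0$ is an absolute constant, it follows that

$$W\ge cR\sum_j\theta_j\big(1+\ln_+(a_j/\kappa)\big),\qquad\theta_j=2^ja_j/R. \tag{16}$$

Put $y_j=R/(2^j\kappa)$. Then $H-\ln\kappa=\sum_j\theta_j\ln y_j$ and $a_j/\kappa=\theta_jy_j$. Only indices with $y_j>1$ contribute positively to this sum.

– If $\theta_j\ge y_j^{-1/2}$, then $\ln y_j\le2\ln_+(a_j/\kappa)$.

– Otherwise $\theta_j\ln y_j\le y_j^{-1/2}\ln y_j\le(4/e)\,y_j^{-1/4}$. The $y_j$ form a geometric sequence of ratio $1/2$, so these terms sum to at most $10$.

Thus $(H-\ln\kappa)_+\le10+2\sum_j\theta_j\ln_+(a_j/\kappa)$. Together with (16), this proves the lemma. ∎

**Proof of theorem 8:**

For (a), apply proposition 6 to the tiling with only simple blocks. It adds no node, and has $W=R\ln2$.

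For (b), the colour classes of a proper colouring are levels. Apply lemma 7 with $\kappa=\chi$, and then proposition 6. Lemma 1 applies with two groups: the observed nodes and the hidden roots.

For (c), list the nodes of in-degree $j$ as $k_1<\dots<k_{a_j}$, and put $m=\lfloor a_j/2\rfloor$. For $i\le m$, replace the parent set of $k_{m+i}$ by $K_{k_i}$. Doing this for each $j$ gives a structure $bn'$ with the same topological order and the same table sizes.

In $bn'$, the nodes $k_{m+1},\dots,k_{2m}$ form a level, because all their parents precede $k_m$. Lemma 7 with $\kappa=1$, followed by proposition 6, gives an extension $bn''$ of $bn'$ with $\mathcal E_n(bn'')\ge c\,\varphi_n(\Gamma)$.

We now build $bn^+$ from $bn$. Add the hidden roots of $bn''$. For each node $k$, add a hidden node $z_k$ having the parents that $k$ has in $bn''$, and make $z_k$ a parent of $k$. The graph is acyclic: place the hidden roots first, and each $z_k$ just before $k$.

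Letting $A_k$ copy $z_k$ shows that $\mathcal M(bn'')\subseteq\mathcal M(bn^+)$. Therefore $\mathcal E_n(bn^+)\ge\mathcal E_n(bn'')$. The tables of $k$ and $z_k$ have at most $2r(k)$ and $8r(k)$ entries, and there are at most $a$ roots. So lemma 1 applies with three groups. ∎

## 6. Paradigms of learning

### 6.1. *The cost of hidden variables*

**Corollary C1:** *For every fully observed structure and all $n\ge1$,*

$$\mathcal E_n(bn)\asymp\varphi_n(R),\qquad\mathcal E_n(bn^+)\asymp\varphi_n\big(R(1+H)\big).$$

*If $H\ge2\ln\chi$, then also $\mathcal E_n(bn^\circ)\asymp\varphi_n(R(1+H))$. For $\epsilon$ below an absolute constant, the corresponding sample complexities have order $R/\epsilon^2$ and $R(1+H)/\epsilon^2$.*

**Proof:** Combine theorems 4 and 8. When $H\ge2\ln\chi$, we have $1+(H-\ln\chi)_+\ge(1+H)/2$. ∎

REMARK. — The condition on $\chi$ is mild. If the largest in-degree is $\Delta$, greedy colouring in topological order gives $\chi\le\Delta+1$. Also $H\ge\ln(R/2^\Delta)$. So the condition holds whenever the largest table contains at most a fraction $(\Delta+1)^{-2}$ of the parameters. For bounded $\chi$, the conclusion holds without the condition, with constants depending on $\chi$.

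### 6.2. *Networks of given in-degree*

**Corollary C2:** *Let $\Delta\ge3$ and $a\ge4\Delta$. Over structures with at most $a$ nodes, hidden ones included, and in-degree at most $\Delta$,*

$$\max_{bn}\mathcal E_n(bn)\asymp\varphi_n\big(2^\Delta a\ln a\big)\qquad\text{for all }n\ge1 .$$

*If the structure is unknown, an estimator still has error at most $C\sqrt{(2^\Delta a\ln a+\ln(1/\delta))/n}$ with probability at least $1-\delta$.*

**Proof:** We have $R\le2^\Delta a$ and $H\le\ln a$. For a given set of observed variables, there are at most $a(a+1)^{\Delta a}$ such structures. Theorem 4, with uniform weights when the structure is unknown, gives both upper bounds.

For the lower bound, take $\lfloor a/2\rfloor$ observed nodes. Let $\Delta-3$ of them be roots, and let each of the others have exactly these roots as parents. At least $a/4$ nodes are of the second kind. So $R\ge2^{\Delta-3}a/4$, $H\ge\ln(a/4)$ and $\chi\le2$. The extension in theorem 8(b) has at most $a$ nodes and in-degree at most $\Delta$, and gives the claimed bound. ∎

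Thus, in the upper bounds obtained from nets of distributions, the factor $\ln(1/\epsilon)$ can be removed, while the factor $\ln a$ is necessary when hidden nodes are allowed.

## 7. Conclusion

For binary networks and total variation loss, we have shown that:

1) the sample complexity of every fully observed structure has order $R/\epsilon^2$ (corollary C1);

2) with hidden nodes, order $R(1+H)/\epsilon^2$ is sufficient, and $R(1+H)$ is a valid complexity term for choosing between structures (theorem 4);

3) this order is necessary for an extension of any given structure, at every accuracy below an absolute constant (theorem 8).

The structural entropy of Gelly and Teytaud therefore gives the order of the worst-case statistical cost of hidden variables.

The results have limits. The lower bound concerns the extensions that we construct, and a particular structure with hidden nodes can be much easier to learn. The constants are far from optimized, so the effect is established only for very large networks. The estimator of theorem 4 is not claimed to be computationally efficient. We do not know whether the term $\ln\chi$ in theorem 8(b) can be removed, or whether corollary C2 extends to in-degree two.
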